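# GENERALIZED VARYING COEFFICIENT MODELS: WHICH LINKS CAN BE FITTED FROM SUMMARY STATISTICS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Once its inverse link is linearized, a generalized varying coefficient model can be fitted from a few sums over the data, but the fit is biased. We ask when some finite list of sums, fixed in advance, avoids the bias. Take a binary response, bounded covariates with an unknown distribution, and an analytic inverse link with positive derivative. We prove that the expectations of finitely many statistics can identify the coefficients if and only if the inverse link is a rational function, and we find the exact minimal number of statistics. For other links and at least two covariates, they cannot even identify the relevant covariates. The same is true for every exponential family of counts with its canonical link. For the logit link, accuracy $\varepsilon$ with $d$ covariates takes $d^{\kappa}$ statistics, where, as $d\to\infty$ and then $\varepsilon\to0$, $\kappa$ lies between $1/4$ and $1/2$ times $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For rational links and a fixed number of covariates, we give P-spline and nonnegative garrote estimators, computed from such sums, that attain the usual nonparametric rate and select consistently.

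**Key words and phrases:** generalized varying coefficient models, link function, nonnegative garrote, P-splines, rational functions, summary statistics, variable selection.

## 1. Introduction

A generalized varying coefficient model (Hastie and Tibshirani (1993), Cai, Fan, and Li (2000)) relates a response $Y$, observed at time $t$, to covariates $\mathbf X=(1,X^{(1)},\ldots,X^{(d)})'$ through

$$\mathrm E(Y\mid t,\mathbf X)=\mu\Big(\beta_0(t)+\sum_{p=1}^d\beta_p(t)X^{(p)}\Big),\tag{1.1}$$

where $\mu$ is the inverse of the link function. Under the identity link, a spline fit requires only time-weighted sums of $\mathbf X\mathbf X'$ and $\mathbf XY$. These sums are formed once and can be pooled across sites. They serve for every smoothing parameter and every submodel. Under other links, a likelihood fit returns to the individual records at each iteration.

Verhasselt (2014) sought to give (1.1) the simplicity of the normal model. Replacing $\mu$ by its tangent at zero produces a closed-form P-spline estimator (Eilers and Marx (1996)) based on the same sums, which is then combined with the nonnegative garrote (Breiman (1995)). The Taylor remainder, however, does not decrease with the sample size. With a Poisson response, no covariates and a constant $\beta_0$, the estimator converges to $e^{\beta_0}-1$. The consistency theorems of that paper therefore fail for fixed coefficients under the log link, and likewise under the logit link.

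The question behind the construction remains. Higher moments, transformed responses, or some less obvious list of statistics might remove the bias. For which links does such a list exist, and how long must it be?

Several lines of work come close. The theorem of Koopman (1936) and Pitman (1936) characterizes models with finite-dimensional sufficient statistics. We ask for much less than sufficiency, and the covariate distribution is a nuisance parameter. For elliptical or Gaussian covariates, low-order moments recover the direction of the coefficient vector or functionals of it (Li and Duan (1989), Chen, Liu, and Mukherjee (2024)). For general covariates, Huggins, Adams, and Broderick (2017) obtain approximate summaries from polynomial approximations of the log-likelihood. Gribonval et al. (2021) study learning from a fixed vector of generalized moments, and Frongillo and Kash (2021) the related notion of elicitation complexity. Zheng, Mou, and Wang (2017) and Dagan and Feldman (2020) give upper and lower bounds for one-round learning from privatized data, where expectations are available only with noise. A recent preprint (arXiv:2612.32361) finds a polynomial condition on the link in a different problem, with random coefficients observed through success counts. We know of no earlier characterization of the links that admit a finite summary.

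We give one for binary responses and analytic links, allowing arbitrary bounded measurable statistics whose expectations are known exactly. A finite summary exists precisely when $\mu$ is rational, and its minimal size is a sum of two binomial coefficients, less one. We also show that no finite summary exists for counts with a canonical link, and we bound the size of approximate summaries.

Section 2 contains the characterization and the bounds for approximate summaries. Section 3 treats variable selection and constructs the estimators for rational links. Section 4 applies the results to common links. All proofs are in the Appendix.

## 2. Additive Summaries

We start with constant coefficients $\boldsymbol\beta=(\beta_0,\ldots,\beta_d)'$, $d\ge1$, so that $\mathrm E(Y\mid\mathbf X)=\mu(\boldsymbol\beta'\mathbf X)$. The distribution of $\mathbf X$ is called the *design*.

**Assumption 1.**

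1. *$|X^{(p)}|\le1$ for all $p$, and the eigenvalues of $\mathrm E(\mathbf X\mathbf X')$ lie in $[1/20,4]$. The design is otherwise unknown.*
2. *$\boldsymbol\beta\in\Theta=\{\boldsymbol\beta:\sum_p|\beta_p|\le B\}$ for a fixed $B>0$.*
3. *$\mu$ is real analytic near $I=[-B,B]$ and has a positive derivative on $I$.*

Designs satisfying Assumption 1.1 are *admissible*. Assumption 1.2 keeps the linear predictor in $I$, and any other interval is covered by shifting the intercept. In the *Bernoulli model*, $Y\in\{0,1\}$ and $0<\mu<1$ on $I$. In the *mean model*, $Y$ lies in a fixed compact interval with $\mu(I)$ in its interior, and only its conditional mean is specified.

A *summary of size $k$* is a bounded measurable function $T(\mathbf x,y)$ with values in $\mathbb R^k$. Two laws in the model are *confounded* if they give the same value to $\mathrm E\,T(\mathbf X,Y)$. The summary *determines* $\boldsymbol\beta$ if confounded laws always have the same coefficients.

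Under confounded laws, the sample averages of $T$ have the same limit. No continuous function of these averages can then be consistent for two different coefficient vectors. Some stability requirement of this kind is needed, because one exact real number can encode a whole sample.

Negative results for constant coefficients carry over to (1.1). Take $t$ independent of $(\mathbf X,Y)$. Confounded laws then agree on $\mathrm E\{\omega(t)T(\mathbf X,Y)\}$ for every bounded weight $\omega$, whatever knots or kernels are used to form it.

Suppose that $\mu=P/Q$, with $P$ and $Q$ coprime polynomials and $Q>0$ on $I$. Let $r=\max(\deg P,\deg Q)$, and let $r_0<r$ be the smallest degree of a nonzero linear combination of $P$ and $Q$. We can write

$$Q(\eta)y-P(\eta)=R_1(\eta)A_1(y)+R_2(\eta)A_2(y),\tag{2.1}$$

where $\deg R_1=r$, $\deg R_2=r_0$, and $A_1,A_2$ are linearly independent affine functions. Consider the statistics

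$$\mathbf x^{\gamma}A_1(y),\ \ |\gamma|\le r+1,\qquad\quad \mathbf x^{\gamma}A_2(y),\ \ |\gamma|\le r_0+1,\tag{2.2}$$

where $\mathbf x^\gamma$ is a monomial of degree $|\gamma|$ in the $d$ covariates. Their span contains the constant function, which need not be recorded.

**Theorem 1.** *Suppose Assumption 1 holds, in the Bernoulli model or in the mean model. A summary of finite size that determines $\boldsymbol\beta$ exists if and only if $\mu$ is rational. In that case the minimal size is*

$$\binom{d+r+1}{d}+\binom{d+r_0+1}{d}-1,\tag{2.3}$$

*and it is attained by (2.2).*

The lower bound uses only designs with densities arbitrarily close to the uniform density. For the identity link, it says that the entries of $\mathbf X\mathbf X'$ and $\mathbf XY$ cannot be replaced by any shorter list of statistics, however nonlinear.

### 2.1. Approximate summaries

In the Bernoulli model, let $k(d,\varepsilon)$ be the smallest size of a summary for which the coefficient vectors of confounded laws are at Euclidean distance less than $\varepsilon$. For a rational link, $k(d,\varepsilon)=O(d^{r+1})$ uniformly in $\varepsilon$. No other link has a polynomial bound that is uniform in $\varepsilon$.

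**Theorem 2.** *Suppose Assumption 1 holds, in the Bernoulli model.*

1. *If $\mu$ is not rational, then $\liminf_{d\to\infty}\log k(d,\varepsilon)/\log d$ tends to infinity as $\varepsilon\to0$.*
2. *For the logit link there is a constant $C$, depending only on $B$, such that for all integers $D\ge C$ and $d>3D$,*

$$k\big(d,(C/D)^{2D}\big)\le2(d+1)^{D+1},\qquad k\big(d,(CD)^{-2D}\big)+1\ge\Big(\frac d{CD^5}\Big)^{(D+1)/2}.$$

Put $L(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For the logit link it follows that, as $\varepsilon\to0$,

$$\Big(\frac14-o(1)\Big)L(\varepsilon)\le\liminf_{d\to\infty}\frac{\log k(d,\varepsilon)}{\log d}\le\limsup_{d\to\infty}\frac{\log k(d,\varepsilon)}{\log d}\le\Big(\frac12+o(1)\Big)L(\varepsilon).$$

The upper bound uses Padé approximants. Polynomial approximations of the logistic log-likelihood converge only geometrically, because of its complex singularities. They give an exponent of order $\log(1/\varepsilon)$, which is therefore not optimal. We do not close the remaining factor of two, nor do we determine the growth of $k(d,\varepsilon)$ for fixed $d$.

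## 3. Variable Selection

One might hope that a short summary, although biased for the coefficients, still shows which of them are zero. It does not. Let $\mathbf e_p$ be the unit vector corresponding to $\beta_p$.

**Theorem 3.** *Suppose Assumption 1 holds and $d\ge2$.*

1. *In the Bernoulli model, suppose $\mu$ is not rational. For every $k$ there is an $\varepsilon_k>0$ with the following property. For each $0<\varepsilon\le\varepsilon_k$, every summary of size $k$ confounds two laws with coefficients $c\mathbf e_1$ and $c\mathbf e_1+\varepsilon\mathbf e_d$, for some $c$.*
2. *Let $Y$ take values in $\{0,1,2,\ldots\}$, with $\Pr(Y=y\mid\mathbf X)\propto\pi_y\exp(y\boldsymbol\beta'\mathbf X)$. Suppose at least two $\pi_y$ are positive and $I$ is interior to the natural parameter space. Allow $T$ to grow polynomially in $y$, uniformly in $\mathbf x$. Then every summary of finite size confounds a law with $\beta_d=0$ and a law with $\beta_d\ne0$.*

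In part 1, $\varepsilon_k$ does not depend on $T$, so letting a summary of fixed size change with the sample size does not help. Part 2 covers binomial, Poisson and negative binomial responses with their canonical links, and it allows nonlinear transformations of the counts.

### 3.1. P-splines and the nonnegative garrote

For rational links, both smoothing and selection can be carried out from (2.2). We observe $(t_{ij},\mathbf X_{ij},Y_{ij})$, $j=1,\ldots,N_i$, on subjects $i=1,\ldots,n$.

**Assumption 2.**

1. *Subjects are independent, and each observation has the law of $(t,\mathbf X,Y)$. Dependence within a subject is arbitrary.*
2. *The density of $t$ on $[0,1]$ is bounded away from zero and infinity, and the law of $\mathbf X$ given $t$ is admissible.*
3. *Model (1.1) holds with $d$ fixed, and $\mathrm E(Y^2\mid t,\mathbf X)$ is bounded.*
4. *Each $\beta_p$ has a bounded derivative of order $q\ge1$, and $\sup_t\sum_p|\beta_p(t)|<B$.*

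Take B-splines $B_l$ of fixed degree at least $q$ on an equidistant knot sequence with $K$ intervals in $[0,1]$. Write $\boldsymbol\beta_{\boldsymbol\alpha}$ for the function with components $\sum_l\alpha_{pl}B_l$, and let $\mathcal A$ be the set of $\boldsymbol\alpha$ such that $\boldsymbol\beta_{\boldsymbol\alpha}(t)\in\Theta$ for all $t$. Define

$$\psi(\eta,y)=\int_0^\eta\{P(u)-yQ(u)\}\,du,\qquad S_n(\boldsymbol\alpha)=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{j=1}^{N_i}\psi\big(\mathbf X_{ij}'\boldsymbol\beta_{\boldsymbol\alpha}(t_{ij}),Y_{ij}\big).$$

The function $\psi$ is a proper composite loss in the sense of Reid and Williamson (2010). The criterion $S_n$ is a polynomial in $\boldsymbol\alpha$. Its $O(K)$ nonzero coefficients are sums of the statistics (2.2), weighted by products of B-splines.

Let $\widehat{\boldsymbol\alpha}$ be a global minimizer over $\mathcal A$ of $S_n(\boldsymbol\alpha)+n^{-1}\lambda\sum_p|\Delta^s\boldsymbol\alpha_p|^2$, where $\Delta^s$ takes differences of order $s\le q$. Put $\widehat{\boldsymbol\beta}=\boldsymbol\beta_{\widehat{\boldsymbol\alpha}}$. The garrote factors $\widehat c_p$ minimize

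$$S_n(c_0\widehat{\boldsymbol\alpha}_0,\ldots,c_d\widehat{\boldsymbol\alpha}_d)+\gamma_n\sum_pc_p\quad\text{over }[0,1]^{d+1},$$

and $\widehat\beta_p^{\,G}=\widehat c_p\widehat\beta_p$. Below, $\|\cdot\|$ is the $L_2[0,1]$ norm.

**Theorem 4.** *Suppose $\mu$ is rational and Assumptions 1.3 and 2 hold. Let $K\asymp n^{1/(2q+1)}$, $0\le\lambda\le K^{2s}$ and $\delta_n=n^{-q/(2q+1)}$. Then $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(\delta_n)$. If also $\gamma_n/\delta_n^2\to\infty$ and $\gamma_n=O(\delta_n)$, then $\|\widehat{\boldsymbol\beta}{}^G-\boldsymbol\beta\|=O_P(\delta_n)$ and, with probability tending to one, $\widehat\beta_p^{\,G}\equiv0$ exactly for those $p$ with $\beta_p\equiv0$.*

When the $N_i$ are bounded, $\delta_n$ is the optimal rate of Stone (1982).

## 4. Applications

Table 1 evaluates Theorem 1 for some links, each on an interval where Assumption 1.3 holds.

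**Table 1.** Minimal size of a summary that determines $\boldsymbol\beta$ in the mean model.

| Link | $\mu(\eta)$ | $(r,r_0)$ | Minimal size |
|---|---|---|---|
| identity | $\eta$ | $(1,0)$ | $\binom{d+2}2+d$ |
| reciprocal | $-1/\eta$ | $(1,0)$ | $\binom{d+2}2+d$ |
| linear odds | $\eta/(1+\eta)$ | $(1,0)$ | $\binom{d+2}2+d$ |
| square root | $\eta^2$ | $(2,0)$ | $\binom{d+3}3+d$ |
| Padé approximant of the logit | $\frac12+\frac{3\eta}{12+\eta^2}$ | $(2,1)$ | $\binom{d+3}3+\binom{d+2}2-1$ |
| log, logit, probit, complementary log-log | not rational | | none exists |

The hospital admissions study in Verhasselt (2014) has a count response and six covariates. For a Poisson model with the log link, Theorem 3 shows that no finite summary identifies the relevant covariates under all admissible designs. If the mean follows the square-root link instead, 90 statistics suffice.

These results concern statistics chosen before the data are seen. Fisher scoring avoids them by recomputing its sums at each new estimate.

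## Appendix

Write $\mu_{\boldsymbol\beta}(\mathbf x)=\mu(\boldsymbol\beta'\mathbf x)$. For a summary $T$ of size $k$, let $V$ be the span of $1$ and the components of $T$, so that $\dim V\le k+1$. For $f\in V$, put

$$g_{f,\boldsymbol\beta}(\mathbf x)=\mathrm E_{\boldsymbol\beta}\{f(\mathbf x,Y)\mid\mathbf X=\mathbf x\}.$$

For binary $Y$ we write $f=a(\mathbf x)y-b(\mathbf x)$ and identify $f$ with $(a,b)$. Then $g_{f,\boldsymbol\beta}=a\mu_{\boldsymbol\beta}-b$. Let $c_\mu$ and $C_\mu$ be the minimum and maximum of the derivative of $\mu$ on $I$.

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $X$ have a density on $[-1,1]$. Let $V$ be a finite-dimensional space of pairs of bounded random variables on the same probability space, identified when almost surely equal. Suppose that for each $c$ near zero, some nonzero $(a,b)\in V$ satisfies $a\mu(cX)=b$ almost surely. Then $\mu$ is rational.*

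**Proof.** Take a basis $(a_j,b_j)$ of $V$. The Gram matrix of the variables $a_j\mu(cX)-b_j$ is analytic in $c$ and has zero determinant near $c=0$. Convergent power series form an integral domain, so this matrix annihilates a nonzero vector $\lambda(c)$ of such series. Hence

$$\sum_j\lambda_j(c)\{a_j\mu(cX)-b_j\}=0\quad\text{a.s.}$$

Write $\sum_j\lambda_j(c)(a_j,b_j)=\sum_nc^n(a^{(n)},b^{(n)})$ and $\mu(\eta)=\sum_m\mu_m\eta^m$. The expansions converge in $L_\infty$ for small $c$, and comparing coefficients gives

$$\sum_{m\le n}\mu_mX^ma^{(n-m)}=b^{(n)},\qquad n\ge0.\tag{A.1}$$

Some $a^{(n)}$ is nonzero, since otherwise all $b^{(n)}$ would vanish too.

A nonzero polynomial in $X$ is almost surely nonzero. Random variables therefore form a vector space over the field $\mathbb R(x)$ of rational functions. On the $\mathbb R(x)$-span of the $a_j$ and $b_j$, choose a linear functional $\phi$ with $\phi(a^{(n)})\ne0$ for some $n$. Scale it so that all $\phi(a_j)$ and $\phi(b_j)$ are polynomials. Applying $\phi$ to (A.1) and summing over $n$ gives, for small $c$ and $|x|\le1$,

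$$\Big\{\sum_j\lambda_j(c)\phi(a_j)(x)\Big\}\mu(cx)=\sum_j\lambda_j(c)\phi(b_j)(x).$$

For some small $c\ne0$, the polynomial in braces is nonzero. Thus $\mu$ is rational near zero, and hence on $I$ by analyticity. ∎

The next lemma is a vector-valued relative of a rank inequality of D'Angelo and Lebl (2012). Its proof follows the method of generic initial ideals (Green (1998)).

**Lemma 2.** *Let $F=\mathbb R[x_1,\ldots,x_d]^h$, and let $W\subset F$ be a finite-dimensional real subspace. If $\dim(W\cap\ell^rF)\ge d+1$ for every nonconstant affine function $\ell$, then $\dim W\ge\binom{d+r+1}d$.*

**Proof.** Homogenize the elements of $W$ to a common degree using a variable $x_0$. This preserves divisibility by powers of $\ell$. For $\ell_{\boldsymbol\beta}=\sum_{p=0}^d\beta_px_p$, let $W_j(\boldsymbol\beta)$ consist of the elements of $W$ divisible by $\ell_{\boldsymbol\beta}^j$. It corresponds to the kernel of the map $(f,v)\mapsto f-\ell_{\boldsymbol\beta}^jv$, whose matrix is polynomial in $\boldsymbol\beta$.

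Choose a generic $\boldsymbol\beta^\circ$, near which all these kernels have constant dimension. Every element of $W_j(\boldsymbol\beta^\circ)$ then extends to a smooth family $f_{\boldsymbol\beta}=\ell_{\boldsymbol\beta}^jv_{\boldsymbol\beta}\in W$. After a linear change of variables, $\ell_{\boldsymbol\beta^\circ}=x_d$.

A *term* is a monomial times a coordinate vector of $F$. To define the leading term of $f$, take its terms with the lowest power of $x_d$, and among them the first in a fixed lexicographic order. The number of distinct leading terms in a subspace equals its dimension.

Let $f\in W_r(\boldsymbol\beta^\circ)$ have leading term $x_d^ru$. Write $f=x_d^jv$, where $j\ge r$ and $x_d$ does not divide $v$, and extend $f$ to a family as above. Let $\mathbf x^\gamma$ be a monomial of degree $i\le r$ in $x_0,\ldots,x_{d-1}$. The derivative $\partial_{\boldsymbol\beta}^\gamma f_{\boldsymbol\beta}$ at $\boldsymbol\beta^\circ$ belongs to $W$ and equals

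$$\frac{j!}{(j-i)!}\,\mathbf x^\gamma x_d^{j-i}v+\text{a multiple of }x_d^{j-i+1}.$$

Its leading term is $\mathbf x^\gamma x_d^{r-i}u$. So the product of $u$ with any monomial of degree $r$ in $x_0,\ldots,x_d$ is a leading term of $W$.

By hypothesis there are $d+1$ distinct such terms $u_1,\ldots,u_{d+1}$, all of the same degree. Fix $j$. For each $i<j$ with $u_i$ in the same coordinate as $u_j$, pick a variable that has a higher power in $u_i$ than in $u_j$. If a monomial of degree $r$ avoids these at most $j-1$ variables, its product with $u_j$ is not a multiple of any earlier $u_i$. Therefore

$$\dim W\ge\sum_{j=1}^{d+1}\binom{d+1-j+r}{r}=\binom{d+r+1}{d}.\qquad∎$$

**Proof of Theorem 1.** *Sufficiency.* Suppose (2.2) confounds laws with coefficients $\boldsymbol\beta$ and $\widetilde{\boldsymbol\beta}$. By (2.1), the function

$$(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)'\mathbf x\,\{Q(\boldsymbol\beta'\mathbf x)y-P(\boldsymbol\beta'\mathbf x)\}$$

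lies in the span of (2.2). Its mean is zero under the first law. Under the second it is at least $c_\mu(\min_IQ)|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|^2/20$. Hence $\widetilde{\boldsymbol\beta}=\boldsymbol\beta$, and counting monomials gives (2.3).

*Necessity.* The mean model contains the two-point responses, so after rescaling $Y$ it is enough to treat the Bernoulli model. Suppose $T$ determines $\boldsymbol\beta$. Identify functions that agree almost everywhere under the uniform law $\nu$ on the cube. For $\boldsymbol\beta$ interior to $\Theta$, put

$$\mathcal N_{\boldsymbol\beta}=\{f\in V:g_{f,\boldsymbol\beta}=0\}.$$

*Step 1: $\dim\mathcal N_{\boldsymbol\beta}\ge d+1$.* Let $f_1,\ldots,f_J$ be a basis of a complement of $\mathcal N_{\boldsymbol\beta}$. The functions $g_j=g_{f_j,\boldsymbol\beta}$ are linearly independent. For $(\widetilde{\boldsymbol\beta},\mathbf z)$ near $(\boldsymbol\beta,0)$, consider the linear functional on $V$ given by

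$$f\mapsto\mathrm E_\nu\Big\{\Big(1+\sum_jz_jg_j\Big)g_{f,\widetilde{\boldsymbol\beta}}\Big\}.\tag{A.2}$$

Suppose two such points give the same functional. Taking $f=1$ shows that the two measures with densities $1+\sum_jz_jg_j$ have equal mass. After normalization they are admissible designs, and the resulting laws are confounded. The two values of $\widetilde{\boldsymbol\beta}$ are therefore equal. The matrix $\mathrm E_\nu(g_jg_{f_l,\widetilde{\boldsymbol\beta}})$ is invertible for $\widetilde{\boldsymbol\beta}$ near $\boldsymbol\beta$, so the two values of $\mathbf z$ are equal too.

Thus (A.2) is a continuous injection of an open subset of $\mathbb R^{d+1+J}$ into the dual of $V$. By invariance of domain, $d+1+J\le\dim V$, as claimed. Lemma 1, applied with $\boldsymbol\beta=c\mathbf e_1$, now shows that $\mu$ is rational.

*Step 2: reduction to polynomials.* Measurable functions modulo null sets form a vector space over $\mathbb R(x_1,\ldots,x_d)$. Choose a basis, over this field, of the span of all $a$ and $b$ with $(a,b)\in V$. After clearing denominators we may regard $V$ as a real subspace of $F\times F$, with $F$ as in Lemma 2.

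With $\ell=\boldsymbol\beta'\mathbf x$, the space $\mathcal N_{\boldsymbol\beta}$ is defined by $aP(\ell)=bQ(\ell)$. This linear system is polynomial in $\boldsymbol\beta$. Its rank bound from Step 1 holds on an open set, and so for all $\boldsymbol\beta\in\mathbb R^{d+1}$. By Bézout's identity for $P$ and $Q$, every solution has the form $(vQ(\ell),vP(\ell))$ with $v\in F$.

Apply to $V$ the invertible constant $2\times2$ transformation that takes $(Q,P)$ to $(R_1,R_2)$. Let $V_1=\{v:(v,0)\in V\}$, and let $V_2$ be the projection of $V$ on its second factor. Then $\dim V=\dim V_1+\dim V_2$.

*Step 3: counting.* Fix a nonconstant $\ell$. For each $\tau>0$ there is a $(d+1)$-dimensional space of $v\in F$, of degree bounded independently of $\tau$, such that

$$(vR_1(\tau\ell),\,vR_2(\tau\ell))\in V.$$

Along a sequence $\tau\to\infty$, orthonormal bases of these spaces converge to a basis of a $(d+1)$-dimensional space $U$. Dividing the pair by $\tau^r$ and passing to the limit gives $\ell^rU\subset V_1$. Dividing its second entry by $\tau^{r_0}$ gives $\ell^{r_0}U\subset V_2$. Lemma 2 applies to $V_1$ and $V_2$, so

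$$k+1\ge\dim V\ge\binom{d+r+1}d+\binom{d+r_0+1}d.\qquad∎$$

### A.2. A lemma on confounding

The weights below are of the type used by Maronna (1976) to estimate scatter. They take the place of the normalization of Forster (2002), which need not keep the design admissible.

**Lemma 3.** *In the Bernoulli model, let $\nu$ be uniform on $[-1,1]^d$ or on $\{-1,1\}^d$, and put $\Lambda=12(k+1)$. There is a function $w$ with values in $[0,1]$ such that, with $\|f\|_w^2=\mathrm E_\nu\{w^2(a^2+b^2)\}$, the following hold.*

1. *For every $f\in V$, $w^2(a^2+b^2)\le\Lambda\|f\|_w^2$ everywhere.*
2. *For $\boldsymbol\beta,\widetilde{\boldsymbol\beta}\in\Theta$, either $T$ confounds two laws with these coefficients, or some $f\in V$ satisfies*

$$\mathrm E_\nu\{wa(\mu_{\boldsymbol\beta}-\mu_{\widetilde{\boldsymbol\beta}})\}>\tfrac12\mathrm E_\nu|wg_{f,\boldsymbol\beta}|+\tfrac12\mathrm E_\nu|wg_{f,\widetilde{\boldsymbol\beta}}|.\tag{A.3}$$

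**Proof.** Let $\Phi(\mathbf x)$ be the matrix with two rows whose columns are a basis of $V$. For $\delta>0$ put

$$M(w)=\mathrm E_\nu(w^2\Phi'\Phi),\qquad q_w=\operatorname{tr}\big[\Phi\{M(w)+\delta\mathbf I\}^{-1}\Phi'\big].$$

The map $w\mapsto\min\{1,(\Lambda/q_w)^{1/2}\}$ is increasing in $w$ and in $\delta$. Its iterates from $w=1$ decrease to a fixed point $w_\delta$, by dominated convergence.

At this fixed point, $w_\delta^2q_{w_\delta}\le\Lambda$, with equality on $\{w_\delta<1\}$. Also $\mathrm E_\nu(w_\delta^2q_{w_\delta})\le k+1$. Hence $\nu(w_\delta<1)\le1/12$. By Cauchy–Schwarz,

$$w_\delta^2|\Phi\mathbf v|^2\le\Lambda\,\mathbf v'\{M(w_\delta)+\delta\mathbf I\}\mathbf v\quad\text{for all }\mathbf v.$$

As $\delta\downarrow0$, $w_\delta$ decreases to a function $w$ that satisfies part 1 and has $\nu(w<1)\le1/12$.

If $1/2\le p\le3/2$, the design with $\nu$-density proportional to $wp$ is admissible. Indeed, its density is at most 4 everywhere and at least $1/3$ on $\{w=1\}$. For $Z=\mathbf u'\mathbf X$ we have $|\mathbf u|^2/3\le\mathrm E_\nu Z^2\le|\mathbf u|^2$ and $\mathrm E_\nu Z^4\le3(\mathrm E_\nu Z^2)^2$. By Cauchy–Schwarz, the set $\{w<1\}$ carries at most half of $\mathrm E_\nu Z^2$. The eigenvalues therefore lie in $[1/18,4]$.

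Now consider the functionals

$$f\mapsto\mathrm E_\nu\{w(p\,g_{f,\boldsymbol\beta}-\widetilde p\,g_{f,\widetilde{\boldsymbol\beta}})\},\qquad1/2\le p,\widetilde p\le3/2.$$

They form a convex set, which is compact by weak-* compactness. If it contains zero, then $wp$ and $w\widetilde p$ have equal mass (take $f=1$) and give confounded laws. Otherwise some $f$ makes all these functionals strictly positive. Minimizing over $p$ and $\widetilde p$ gives (A.3). ∎

### A.3. Proof of Theorem 2

The lower bound adapts the sign-rank method of Forster (2002) and Razborov and Sherstov (2010).

For $m\ge D$, let $\eta$ be $B/(2m)$ times a sum of $m$ independent random signs. Let $\rho_{m,D}\le1$ be the largest number such that

$$\mathrm E|a(\eta)\mu(\eta)-b(\eta)|\ge\rho_{m,D}\,\mathrm E|a(\eta)|$$

for all polynomials $a,b$ of degree at most $D$. We first show that there is a $c>0$, depending only on $\mu$ and $B$, for which

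$$k(d,\varepsilon)+1\ge c\,\rho_{m,D}\Big(\frac{d-1}m\Big)^{(D+1)/2}\quad\text{if }d>m\text{ and }0<\varepsilon\le c\,\rho_{m,D}.\tag{A.4}$$

*Proof of (A.4).* Take a summary of size $k$ and accuracy $\varepsilon$. Apply Lemma 3 with $\nu$ uniform on $\{-1,1\}^d$, and let $(a_j,b_j)$ be an orthonormal basis of $V$ for $\|\cdot\|_w$, modulo null elements.

For $S\subset\{1,\ldots,d-1\}$ of size $m$, let $H_S$ be the orthogonal projection of $L_2(\nu)$ on the span of the products $\prod_{p\in J}x_p$ with $J\subset S\cup\{d\}$ and $|J\cap S|>D$. If $S$ is chosen uniformly at random, each product is retained with probability at most $\theta=\{m/(d-1)\}^{D+1}$. By Parseval's identity, we can fix an $S$ such that

$$\sum_j\big(\|H_S(wa_j)\|_2^2+\|H_S(wb_j)\|_2^2\big)\le(k+1)\theta.$$

Consequently, for every $f\in V$,

$$\|H_S(wa)\|_2^2+\|H_S(wb)\|_2^2\le(k+1)\theta\|f\|_w^2.\tag{A.5}$$

Put $\boldsymbol\beta=\frac B{2m}\sum_{p\in S}\mathbf e_p$ and $\widetilde{\boldsymbol\beta}=\boldsymbol\beta+\varepsilon\mathbf e_d$, where we may assume $\varepsilon\le B/2$. These coefficients are not confounded, so some $f$ satisfies (A.3). Then $wa$ is not null, and we scale $f$ so that $\mathrm E_\nu|wa|=1$.

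We have $c_\mu\varepsilon\le|\mu_{\boldsymbol\beta}-\mu_{\widetilde{\boldsymbol\beta}}|\le C_\mu\varepsilon$ and $g_{f,\boldsymbol\beta}-g_{f,\widetilde{\boldsymbol\beta}}=a(\mu_{\boldsymbol\beta}-\mu_{\widetilde{\boldsymbol\beta}})$. So (A.3) gives

$$\mathrm E_\nu|w(a\mu_{\boldsymbol\beta}-b)|\le2C_\mu\varepsilon,\qquad\mathrm E_\nu\{wa(\mu_{\boldsymbol\beta}-\mu_{\widetilde{\boldsymbol\beta}})\}\ge c_\mu\varepsilon/2.\tag{A.6}$$

In particular, $\mathrm E_\nu|wb|\le C$. Part 1 of Lemma 3 gives $\|f\|_w^2\le\Lambda^{1/2}\|f\|_w\,\mathrm E_\nu(|wa|+|wb|)$, so $\|f\|_w\le C\Lambda^{1/2}$.

Let $\bar a$ and $\bar b$ be the conditional expectations of $wa$ and $wb$ given $(\eta,x_d)$, where $\eta=\boldsymbol\beta'\mathbf x$. By (A.6),

$$\mathrm E|\bar a\mu(\eta)-\bar b|\le2C_\mu\varepsilon,\qquad\mathrm E|\bar a|\ge c_1:=c_\mu/(2C_\mu).$$

This conditioning annihilates every product that involves a variable outside $S\cup\{d\}$. It turns a product of at most $D$ variables in $S$ into a polynomial of degree at most $D$ in $\eta$. By (A.5), $\bar a$ and $\bar b$ are therefore within $\xi=C(k+1)\theta^{1/2}$, in $L_1$, of functions that are polynomials of degree at most $D$ in $\eta$ for each value of $x_d$. The definition of $\rho_{m,D}$ yields

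$$\rho_{m,D}(c_1-\xi)\le2C_\mu\varepsilon+2\xi.$$

If $\varepsilon\le c_1\rho_{m,D}/(4C_\mu)$, this forces $\xi\ge c_1\rho_{m,D}/6$, which proves (A.4).

*Part 1.* Suppose that, for some $D$, $\rho_{m,D}=0$ for all $m\ge D$. For each $m$, some nonzero pair $(a,b)$ of polynomials of degree at most $D$ then satisfies $a\mu=b$ on the grid of values of $\eta$. A limit of normalized pairs satisfies $a\mu=b$ on $[-B/2,B/2]$, so $\mu$ is rational. For a non-rational $\mu$, every $D$ thus has an $m$ with $\rho_{m,D}>0$, and (A.4) gives the result.

*Part 2, lower bound.* By (A.4), it suffices to show that $\rho_{3D,D}\ge(CD)^{-2D}$ for large $D$. Write

$$a\mu-b=\frac{H}{1+e^\eta},\qquad H=(a-b)e^\eta-b,\qquad M=\max_{j\le2D+1}|H^{(j)}(0)|.$$

The series $\sum_jH^{(j)}(0)z^{-j-1}$ equals a rational function $G(z)=N(z)/\{z(z-1)\}^{D+1}$. Here $N$ has degree at most $2D+1$ and coefficients bounded by $2^{D+1}M$.

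Integrating $z^jG(z)$ over $|z|=2$ gives $|H^{(j)}(0)|\le C^D2^jM$ for all $j$. The functions $-b$ and $(a-b)e^\eta$ are the residues of $e^{z\eta}G(z)$ at 0 and 1. Integrating over circles of radius $1/2$ gives $\sup_I|a|\le C^DM$.

The Taylor polynomial of $H$ of degree $3D$ is thus within $C^DM/(3D)!$ of $H$ on $[-B/2,B/2]$. By Lagrange interpolation, its coefficients are at most $C^D$ times its maximum on the $3D+1$ equidistant grid points. Each grid point has probability at least $8^{-D}$. Hence

$$M\le(2D+1)!\,C^D\Big(\mathrm E|a\mu-b|+\frac M{(3D)!}\Big).$$

For large $D$, the last term is absorbed in the left side. We obtain $\mathrm E|a|\le C^DM\le(CD)^{2D}\,\mathrm E|a\mu-b|$, as required.

*Part 2, upper bound.* The diagonal Padé approximant $P_D/Q_D$ of $e^\eta$, normalized by $Q_D(0)=1$, satisfies

$$Q_D(\eta)e^\eta-P_D(\eta)=\frac{(-1)^D\eta^{2D+1}}{(2D)!}\int_0^1u^D(1-u)^De^{u\eta}\,du.$$

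Moreover, $P_D(\eta)=Q_D(-\eta)\to e^{\eta/2}$ locally uniformly (Baker and Graves-Morris (1996)). With $R=P_D+Q_D$ and $D$ large, it follows that $R\ge1$ and $|R\mu-P_D|\le\delta:=(C/D)^{2D}$ on $I$.

Use the statistics $\mathbf x^\gamma$ and $\mathbf x^\gamma y$ with $|\gamma|\le D+1$. There are at most $2(d+1)^{D+1}$ of them, and their span contains

$$(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)'\mathbf x\,\{R(\boldsymbol\beta'\mathbf x)y-P_D(\boldsymbol\beta'\mathbf x)\}.$$

Put $v=|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|$. The mean of this function is at most $2\delta v$ under $\boldsymbol\beta$, and at least $c_\mu v^2/20-2\delta v$ under $\widetilde{\boldsymbol\beta}$. Confounded laws therefore have $v\le80\delta/c_\mu$. Enlarging $C$ completes the proof. ∎

### A.4. Proof of Theorem 3

*Part 1.* Suppose the claim fails. Then there are $\varepsilon_n\to0$ and summaries $T_n$ of size $k$ that do not confound $c\mathbf e_1$ with $c\mathbf e_1+\varepsilon_n\mathbf e_d$ for any $|c|\le B/2$.

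Apply Lemma 3 to $T_n$, with $\nu$ uniform on the cube, and take an orthonormal basis $(a_{nj},b_{nj})$ for $\|\cdot\|_{w_n}$, modulo null elements. Along a subsequence, the number of basis elements is constant. The random vectors formed by $X^{(1)}$ and all $w_na_{nj}$ and $w_nb_{nj}$ are uniformly bounded, by part 1 of the lemma. Along a further subsequence they converge in law to $(X,(a_j,b_j)_j)$. Here $X$ is uniform on $[-1,1]$, and the pairs $(a_j,b_j)$ are bounded and orthonormal.

Fix $c$. By (A.3), there are unit vectors $\mathbf v_n$ with

$$\mathrm E_\nu\Big|\sum_jv_{nj}w_n\{a_{nj}\mu(cX^{(1)})-b_{nj}\}\Big|\le2C_\mu\varepsilon_n.$$

Any limit point $\mathbf v$ of $\mathbf v_n$ satisfies $\sum_jv_j\{a_j\mu(cX)-b_j\}=0$ almost surely. By Lemma 1, $\mu$ is rational, which is a contradiction.

*Part 2.* Let $\nu$ be uniform on the cube. Identify elements of $V$ that agree for almost every $\mathbf x$ and all $y$ with $\pi_y>0$. Let $f_j$ be a basis of $V$, and define $\mathcal N_{\boldsymbol\beta}$ as in Section A.1.

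Suppose first that $\mathcal N_{\boldsymbol\beta}=\{0\}$ at some interior point $\boldsymbol\beta=\beta_0\mathbf e_0+c\mathbf e_1$. For $\widetilde{\boldsymbol\beta}=\boldsymbol\beta+\varepsilon\mathbf e_d$ with $\varepsilon$ small, the matrix $\mathrm E_\nu(g_{f_j,\boldsymbol\beta}\,g_{f_l,\widetilde{\boldsymbol\beta}})$ is invertible. We can then choose a small $\mathbf z$ so that (A.2) equals the functional $f\mapsto\mathrm E_\nu g_{f,\boldsymbol\beta}$. This gives the required confounded laws.

It remains to rule out that $\mathcal N_{\boldsymbol\beta}\ne\{0\}$ at all such points. Fix $|c|<B/2$ and put

$$h_j(\mathbf x,\zeta)=\sum_yf_j(\mathbf x,y)\pi_y\zeta^ye^{ycx_1}.$$

This series converges uniformly in $\mathbf x$ for $|\zeta|<e^{B/2}$. At $\zeta=e^{\beta_0}$, it equals $g_{f_j,\boldsymbol\beta}$ times a positive function that does not depend on $j$. The Gram determinant of the $h_j$ therefore vanishes for $\zeta$ near 1, and hence identically.

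As in Lemma 1, there is a nonzero vector $\lambda(\zeta)$ of power series, convergent near $\zeta=0$, such that $\sum_j\lambda_j(\zeta)h_j=0$. Write $\sum_j\lambda_j(\zeta)f_j=\sum_n\zeta^nf^{(n)}$. Comparing coefficients gives, for every $n$,

$$\sum_{y=0}^n\pi_yf^{(n-y)}(\mathbf x,y)\,e^{ycx_1}=0\quad\text{a.e.}\tag{A.7}$$

Some $f^{(m)}$ is nonzero, so for some $n$ the summands in (A.7) are not all zero. The same $n$ works for uncountably many $c$. For this $n$, the coefficients of $e^{ycx_1}$ in (A.7) lie in a finite-dimensional real space $W$ that does not depend on $c$.

Let $\mathbb K$ be the field generated over $\mathbb R$ by all the functions $e^{ux_1}$, $u\in\mathbb R$. Measurable functions modulo null sets form a vector space over $\mathbb K$. Choose a $\mathbb K$-basis of the span of $W$. The coordinates of all elements of $W$ lie in a subfield $\mathbb K_0$ generated by finitely many functions $e^{u_1x_1},\ldots,e^{u_Jx_1}$.

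Taking a suitable coordinate of (A.7) shows that $e^{cx_1}$ is algebraic over $\mathbb K_0$. Exponentials with distinct exponents are linearly independent, so this forces $c$ into the rational span of $u_1,\ldots,u_J$. That span is countable, which is a contradiction. ∎

### A.5. Proof of Theorem 4

We use standard properties of splines (de Boor (2001)). The $L_2$ norm of a spline is of the same order as $K^{-1/2}$ times the Euclidean norm of its coefficients, and its supremum norm is of the same order as its largest absolute coefficient. There is also an $\boldsymbol\alpha^*$ with $\sup_t|\boldsymbol\beta_{\boldsymbol\alpha^*}-\boldsymbol\beta|=O(K^{-q})$ whose spline has bounded derivatives up to order $q$. Thus $\boldsymbol\alpha^*\in\mathcal A$ for large $n$, and $\Delta^s\boldsymbol\alpha_p^*$ has entries of size $O(K^{-s})$. The penalty at $\boldsymbol\alpha^*$ is $O(K/n)=O(\delta_n^2)$.

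Put $S=\mathrm E\,S_n$, $\eta^\circ=\mathbf X'\boldsymbol\beta(t)$ and $S^\circ=\mathrm E\,\psi(\eta^\circ,Y)$. On $\mathcal A$,

$$S(\boldsymbol\alpha)-S^\circ=\mathrm E\int_{\eta^\circ}^{\mathbf X'\boldsymbol\beta_{\boldsymbol\alpha}(t)}Q(u)\{\mu(u)-\mu(\eta^\circ)\}\,du\asymp\|\boldsymbol\beta_{\boldsymbol\alpha}-\boldsymbol\beta\|^2.\tag{A.8}$$

Each partial derivative of $S_n$ is a polynomial with a bounded number of terms, in variables that are bounded on $\mathcal A$. Each of its coefficients is an average over subjects of $N_i^{-1}\sum_j\xi(t_{ij},\mathbf X_{ij},Y_{ij})$, where $|\xi|\le C(1+|Y|)$ and $\xi$ vanishes outside a time interval of length $C/K$. By Jensen's inequality within subjects, its variance is at most $C/(nK)$. Summing over the $O(K)$ partial derivatives gives $\sup_{\mathcal A}|\nabla(S_n-S)|=O_P(n^{-1/2})$. Since $\mathcal A$ is convex, uniformly on $\mathcal A$ we have

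$$|(S_n-S)(\boldsymbol\alpha)-(S_n-S)(\widetilde{\boldsymbol\alpha})|\le O_P(\delta_n)\,\|\boldsymbol\beta_{\boldsymbol\alpha}-\boldsymbol\beta_{\widetilde{\boldsymbol\alpha}}\|.\tag{A.9}$$

Let $e=\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|$. Comparing $\widehat{\boldsymbol\alpha}$ with $\boldsymbol\alpha^*$ in (A.8) and (A.9) gives $e^2\le O_P(\delta_n)(e+\delta_n)$. Hence $e=O_P(\delta_n)$.

Now let $e_G=\|\widehat{\boldsymbol\beta}{}^G-\boldsymbol\beta\|$. Shrinking by factors in $[0,1]$ preserves $\mathcal A$. Comparing the garrote factors with $(1,\ldots,1)$ gives $e_G^2\le O_P(\delta_n)(e_G+\delta_n)+C\gamma_n$, so $e_G=O_P(\gamma_n^{1/2})$.

If $\beta_p\equiv0$, then $\|\widehat\beta_p\|=O_P(\delta_n)$. By the integral in (A.8) and the gradient bound, the derivative of the loss with respect to $c_p$ at the minimizer is, in absolute value, at most

$$C\|\widehat\beta_p\|\{e_G+O_P(\delta_n)\}=O_P(\delta_n\gamma_n^{1/2})=o_P(\gamma_n).$$

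The penalty has derivative $\gamma_n$, so $\widehat c_p=0$ with probability tending to one. If $\beta_p\not\equiv0$, then $e_G=o_P(1)$ shows that $\widehat\beta_p^{\,G}\not\equiv0$ with probability tending to one.

Finally, compare the garrote factors with the indicator vector of $\{p:\beta_p\not\equiv0\}$. For these $p$,

$$1-\widehat c_p=\|\widehat\beta_p-\widehat\beta_p^{\,G}\|/\|\widehat\beta_p\|=O_P(e_G+\delta_n).$$

Hence $e_G^2\le O_P(\delta_n+\gamma_n)(e_G+\delta_n)$, and $e_G=O_P(\delta_n)$. ∎

## References

arXiv:2612.32361 (2026). Consistent regression involving random effects without retaining individual records. Preprint.

Baker, G. A. and Graves-Morris, P. (1996). *Padé Approximants*. 2nd edition. Cambridge University Press, Cambridge.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* **37**, 373-384.

Cai, Z., Fan, J. and Li, R. (2000). Efficient estimation and inferences for varying-coefficient models. *J. Amer. Statist. Assoc.* **95**, 888-902.

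Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *Proc. 52nd ACM Symposium on Theory of Computing*.

D'Angelo, J. P. and Lebl, J. (2012). Pfister's theorem fails in the Hermitian case. *Proc. Amer. Math. Soc.* **140**, 1151-1157.

de Boor, C. (2001). *A Practical Guide to Splines*. Revised edition. Springer, New York.

Eilers, P. and Marx, B. (1996). Flexible smoothing with B-splines and penalties. *Statist. Sci.* **11**, 89-102.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**, 612-625.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* **108**, 857-879.

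Green, M. (1998). Generic initial ideals. In *Six Lectures on Commutative Algebra*. Birkhäuser, Basel.

Gribonval, R., Blanchard, G., Keriven, N. and Traonmilin, Y. (2021). Compressive statistical learning with random feature moments. *Math. Stat. Learn.* **3**, 113-164.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55**, 757-796.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *Advances in Neural Information Processing Systems* **30**.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* **39**, 399-409.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009-1052.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4**, 51-67.

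Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.* **32**, 567-579.

Razborov, A. A. and Sherstov, A. A. (2010). The sign-rank of AC⁰. *SIAM J. Comput.* **39**, 1833-1855.

Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. *J. Mach. Learn. Res.* **11**, 2387-2422.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

Verhasselt, A. (2014). Generalized varying coefficient models: a smooth variable selection technique. *Statist. Sinica* **24**, 147-171.

Zheng, K., Mou, W. and Wang, L. (2017). Collect at once, use effectively: making non-interactive locally private learning possible. *Proc. 34th International Conference on Machine Learning*.
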